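# The Exact Worst-Case Error of Unbiased Approximation in Convex Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The nondominated set of a convex maximization program with $n$ criteria is to be approximated from $k$ scalar subproblems, each of which returns a point and a supporting hyperplane. The error is measured by a gauge centered at a given reference point. For all $n\ge2$ and $k\ge1$, the smallest error that a deterministic method can guarantee is shown to be exactly $\tan^2\theta$, where $\theta$ is the least angular radius of $k$ caps covering the nonnegative part of the unit sphere. It is attained by maximizing $k$ weighted products of the criteria, with weights that do not depend on the problem. The optimal error is evaluated up to absolute constants for all $n$ and $k$, and asymptotically in three ranges with many criteria. The convergence rate conjectured by Klamroth, Tind and Wiecek for their convex algorithms follows for $k\ge 64^{n-1}$, with a constant independent of the problem and of $n$.

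**Keywords:** multicriteria programs, nondominated set, gauges, Nash product, spherical coverings

## 1 Introduction

A decision maker usually sees the nondominated set through finitely many solutions, and each of them costs one run of a single objective solver. It is therefore natural to ask how accurate $k$ runs can be, and which scalar problems should be solved when neither the shape of the set nor the scales of the criteria are known.

This paper answers both questions, in the worst case, for convex maximization programs. We first review the related work and then describe the results.

Klamroth *et al.* (2002) measure the error by the gauge of the approximating polytope, which makes it independent of the scaling of the criteria. Their inner and outer algorithms refine the polytope where this error is largest. Using Rote (1992), they prove the rate $O(k^{-2})$ for two criteria, with a problem dependent constant, and conjecture the rate $O(k^{-2/(n-1)})$ for $n$ criteria.

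For fixed $n$, this exponent is classical (Dudley, 1974; Bronshtein and Ivanov, 1975). In the Hausdorff metric it is attained by the adaptive methods of Kamenev (see Lotov *et al.*, 2004) and of Ararat *et al.* (2024), with constants that depend on the dimension and the body. A different question, the comparison with the best approximation of an individual bicriteria problem, is studied by Daskalakis *et al.* (2016).

The dependence on $n$ has been investigated for bodies that are completely known. Barvinok (2014) approximates every symmetric convex body by a polytope with $k$ vertices within a factor of order $\sqrt{n\log(n/\log k)/\log k}$, for $k$ between polynomial and exponential in $n$. Naszódi *et al.* (2020) show that $e^{O(n)}\epsilon^{-(n-1)/2}$ vertices give the factor $1+\epsilon$ for a body with centroid at the origin. These are existence theorems, and they do not say which subproblems find and certify such a polytope.

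The results of this paper are as follows.

1. The optimal worst-case error of deterministic methods is determined exactly, for every $n$ and $k$, in terms of a spherical covering radius (Theorem 3.4). The Euclidean ball is a hardest problem. An optimal method solves a fixed list of subproblems, so adaptivity brings no advantage in the worst case.
2. After $k\ge64^{n-1}$ steps, the convex inner and outer algorithms of Klamroth *et al.* (2002) have error at most $Ck^{-2/(n-1)}$ with an absolute constant $C$. As $k\to\infty$, their error is at most $4+o(1)$ times the optimal worst-case error (Theorem 3.7 and Corollary 4.5).
3. The optimal error is evaluated up to absolute constants for all $n$ and $k$, and for $k\ge n^3$ weighted sums suffice to attain its order (Theorem 4.4 and Corollary 4.6). For many criteria it decreases in steps: if $k=n^{q+o(1)}$ with fixed $q>1$ and $2q$ not an integer, it is asymptotic to $\frac12\sqrt{n/(\lfloor 2q\rfloor-1)}$ (Theorem 4.1).

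The main tool is old. Weighted products are the bargaining solutions of Nash (1950) and Kalai (1977). Their optimality condition is the factorization of Lozanovskii (1969), which also underlies the entropy splitting of Csiszár *et al.* (1990). Odell and Schlumprecht (1994) used it to map unit spheres of spaces with an unconditional basis onto the sphere of a Hilbert space. We are not aware of an earlier use of it to obtain optimal polyhedral approximations. The extremal role of the ball is reminiscent of the theorem of Macbeath (1951) on approximation in volume.

Section 2 states the problem. Section 3 contains the optimal method and the analysis of the self-driven algorithms. The optimal error is evaluated in Section 4, and Section 5 concludes the paper.

## 2 Problem Formulation

Throughout, $n\ge2$. We write $y\leqq z$ for the componentwise order, $|y|$ for the Euclidean norm and $y\circ z$ for the componentwise product. Square roots of vectors are taken componentwise. Let
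$$S=\{v\in\mathbb R^n_{\geqq}:|v|=1\},\qquad a=(1,\dots,1)/\sqrt n .$$

Consider the program
$$\max\ \{f(x)=(f_1(x),\dots,f_n(x)) : x\in X\},$$
and let $Z=f(X)$. The origin serves as the reference point. We assume that
$$K=(Z+\mathbb R^n_{\leqq})\cap\mathbb R^n_{\geqq}$$
is compact and convex and has nonempty interior. The maximal elements of $K$ are the nondominated criterion vectors in $\mathbb R^n_\geqq$.

The set $K$ is *down-closed*: $0\leqq y\leqq z\in K$ implies $y\in K$. Let $\mathcal K_n$ be the class of all compact, convex, down-closed subsets of $\mathbb R^n_\geqq$ with nonempty interior. Every member arises from some program. The *down-closed hull* of a subset of $\mathbb R^n_\geqq$ is the smallest convex down-closed set containing it.

For $B\in\mathcal K_n$ and $y\geqq0$, let $\gamma_B(y)=\min\{\lambda\ge0:y\in\lambda B\}$. A vector $u\geqq0$ is *valid* for $B$ if $\langle u,z\rangle\le1$ for all $z\in B$. By the separation theorem,
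$$\gamma_B(y)=\max\{\langle u,y\rangle: u\text{ valid for }B\}. \tag{1}$$

The *error* of a set $B$ is the infimum of all $\epsilon\ge0$ with
$$B\subseteq K\subseteq(1+\epsilon)B .$$
For an inner approximation $B\in\mathcal K_n$ this is $\max_{z\in K}\gamma_B(z)-1$, the measure of Klamroth *et al.* (2002). An outer approximation is assigned the error of its largest multiple contained in $K$.

**Definition 2.1** A *supporting pair* of $K$ is a pair $(z,u)$ such that $z\in K$, $u$ is valid for $K$, and $\langle u,z\rangle=1$. A *scalarization* is a set $Q\subseteq\mathbb R^n_\geqq\times\mathbb R^n_\geqq$ that contains a supporting pair of every $K\in\mathcal K_n$. To *solve* it is to return any supporting pair of $K$ that lies in $Q$.

A scalarization is thus identified with its optimality conditions. For a weighted sum, $Q$ prescribes the direction of $u$. For a search along a ray, it prescribes the direction of $z$. For a concave function $\varphi$ on $\mathbb R^n$ that increases when all arguments increase, such as a Tchebycheff achievement function, $Q$ requires $u$ to be a positive multiple of a supergradient of $\varphi$ at $z$.

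**Definition 2.2** A *method with $k$ subproblems* deterministically chooses $k$ scalarizations, each of which may depend on the earlier solutions, and then outputs a set $B$. It has no other information on $K$. The *optimal error* $\epsilon^*(n,k)$ is the infimum, over all such methods, of the supremum of the error over all $K\in\mathcal K_n$ and all admissible solutions.

**Definition 2.3** The *covering radius* of a finite set $V\subset S$ is the least $\theta$ such that every vector of $S$ makes an angle of at most $\theta$ with some $v\in V$. Its minimum over all sets of at most $k$ vectors is denoted by $\theta(n,k)$.

The minimum exists by compactness, and $0<\theta(n,k)<\pi/2$.

## 3 Optimal Approximation in the $\mathbb R^n_\leqq$ - Convex Case

### 3.1 Product Scalarization

For $v\in S$, consider the problem
$$\max\ \sum_{i:\,v_i>0}v_i^2\,\ln z_i\qquad\text{s.t. } z\in K. \tag{2}$$
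Rescaling a criterion only adds a constant to the objective function, so the optimal decisions do not depend on the scales.

**Lemma 3.1 (Lozanovskii, 1969)** Problem (2) has an optimal solution $z$. Put $u_i=v_i^2/z_i$ if $v_i>0$, and $u_i=0$ otherwise. Then $(z,u)$ is a supporting pair of $K$, and $\sqrt{u\circ z}=v$.

*Proof.* The function $\prod_{v_i>0} z_i^{v_i^2}$ attains its maximum on $K$. The maximum is positive because $K$ has interior points. The gradient of the objective of (2) at $z$ is $u$. Hence $\langle u,y\rangle\le\langle u,z\rangle=|v|^2=1$ for all $y\in K$. $\square$

Thus (2) is the scalarization $Q=\{(z,u):\sqrt{u\circ z}=v\}$. Its solution is nondominated if all $v_i$ are positive, and it can always be chosen nondominated.

**Lemma 3.2** For all $d,y,u,z\in\mathbb R^n_\geqq$,
$$\langle d,z\rangle\,\langle u,y\rangle\ \ge\ \big\langle\sqrt{d\circ y},\sqrt{u\circ z}\,\big\rangle^2 .$$

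*Proof.* The scalar product on the right equals $\sum_i\sqrt{d_iz_i}\sqrt{u_iy_i}$. Apply the Cauchy–Schwarz inequality. $\square$

If $\langle d,y\rangle=\langle u,z\rangle=1$, the two vectors on the right belong to $S$. The lemma then compares two pairs by an angle, and this angle does not depend on the scaling of the criteria.

### 3.2 Simultaneous Inner and Outer Approximation

The method is given in Figure 1. Its subproblems are independent and can be solved in parallel.

> PROCEDURE: PRODUCT APPROXIMATION
>
> Read $V=\{v^1,\dots,v^k\}\subset S$;
>
> **for all** $j$ **do** solve (2) with $v=v^j$ to obtain $(z^j,u^j)$;
>
> Output $B^{\rm in}$, the down-closed hull of $z^1,\dots,z^k$;
>
> Output $B^{\rm out}=\{y\geqq0:\langle u^j,y\rangle\le1,\ j=1,\dots,k\}$.

Figure 1: Pseudo code of the product approximation algorithm

**Theorem 3.3** Let $V$ have covering radius $\theta<\pi/2$. Then, for every $K\in\mathcal K_n$,
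$$B^{\rm in}\subseteq K\subseteq B^{\rm out}\subseteq\frac1{\cos^2\theta}\,B^{\rm in}.$$

*Proof.* The first two inclusions follow from Lemma 3.1.

Let $y\in B^{\rm out}$, and let $d\geqq0$ satisfy $\langle d,y\rangle=1$. Then $\sqrt{d\circ y}\in S$, so $\langle\sqrt{d\circ y},v^j\rangle\ge\cos\theta$ for some $j$. Since $\langle u^j,y\rangle\le1$, Lemma 3.2 gives $\langle d,z^j\rangle\ge\cos^2\theta$. By homogeneity,
$$\max_j\langle d,z^j\rangle\ge\cos^2\theta\,\langle d,y\rangle\qquad\text{for all }d\geqq0 .$$
A point outside $\operatorname{conv}\{z^1,\dots,z^k\}+\mathbb R^n_\leqq$ is strictly separated from this set by some $d\geqq0$. Hence $(\cos^2\theta)\,y\in B^{\rm in}$. $\square$

No other choice of subproblems has a better guarantee.

**Theorem 3.4** For all $n\ge2$ and $k\ge1$,
$$\epsilon^*(n,k)=\tan^2\theta(n,k).$$
This value is attained by the procedure of Figure 1 with a set $V$ of minimal covering radius.

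*Proof.* Write $c=\cos\theta(n,k)$. Theorem 3.3 gives $\epsilon^*(n,k)\le c^{-2}-1=\tan^2\theta(n,k)$.

Conversely, let a method have error less than $\epsilon$ on every problem. Run it on
$$K_0=\{z\geqq0:|z|\le1\}.$$
The supporting pairs of $K_0$ are the pairs $(v,v)$ with $v\in S$. The method therefore receives pairs $(v^1,v^1),\dots,(v^k,v^k)$, and it outputs some set $B$. By Definition 2.3 there is $b\in S$ with $\langle b,v^j\rangle\le c$ for all $j$. Define two members of $\mathcal K_n$:
$$K_-=\{z\in K_0:\langle b,z\rangle\le c\},\qquad K_+=\text{the down-closed hull of }K_0\cup\{b/c\}.$$
Each $v^j$ belongs to $K_-$ and is valid for $K_+$. Hence each $(v^j,v^j)$ is a supporting pair of both sets, and the same run is admissible for both. It follows that
$$b/c\in K_+\subseteq(1+\epsilon)B\subseteq(1+\epsilon)K_- .$$
Taking the scalar product with $b$ gives $1/c\le(1+\epsilon)c$. $\square$

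For $n=2$ the set $S$ is a quarter circle, and the optimal covering is explicit.

**Corollary 3.5** For two criteria, $\epsilon^*(2,k)=\tan^2(\pi/(4k))$. It is attained by maximizing $z_1^{w_j}z_2^{1-w_j}$ over $K$ for $w_j=\cos^2\big((2j-1)\pi/(4k)\big)$, $j=1,\dots,k$.

For example, eight fixed subproblems approximate every $K\in\mathcal K_2$ within one percent, and no method guarantees this with seven.

The points can also be joined into a piecewise linear surface without computing a convex hull. Let $\mathcal T$ be a triangulation of the simplex $\Delta=\{s\geqq0:\sum_is_i=1\}$. For each vertex $s$, solve (2) with $v=s/|s|$ and set the coordinates of the solution outside the support of $s$ to zero. The result $(z(s),u(s))$ is still a supporting pair with $\sqrt{u(s)\circ z(s)}=s/|s|$.

**Corollary 3.6** Suppose that adjacent vertices of $\mathcal T$ make an angle of at most $\phi<\pi/2$. Then for every $y\in K\setminus\{0\}$ there are $t\ge\cos^2\phi$ and a simplex $\sigma\in\mathcal T$ such that $ty\in\operatorname{conv}\{z(s):s\text{ a vertex of }\sigma\}$.

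*Proof.* Extend $s\mapsto z(s)$ affinely over each simplex to a map $F:\Delta\to K$. If $s,s'$ are vertices of $\sigma$, then $\langle u(s'),z(s)\rangle\le1$, and Lemma 3.2 gives $\langle u(s),z(s')\rangle\ge\cos^2\phi$. Thus $\langle u(s),F\rangle\ge\cos^2\phi$ on $\sigma$.

In particular $F$ does not vanish. The continuous map $F/\|F\|_1$ sends every face of $\Delta$ into itself, so it is onto by Brouwer's theorem. Hence $ty\in F(\sigma)$ for some $t>0$ and some $\sigma$. For a vertex $s$ of $\sigma$ we obtain $t\ge\langle u(s),ty\rangle\ge\cos^2\phi$. $\square$

For fixed $n$, the standard subdivision of $\Delta$ into $m^{n-1}$ simplices has $\phi=O(1/m)$. One triangulation with $O(\epsilon^{-(n-1)/2})$ simplices therefore gives accuracy $\epsilon$ for all problems.

### 3.3 Convergence Rate of the Self-Driven Algorithms

We consider three adaptive algorithms. The first two are those of Klamroth *et al.* (2002). As in their convergence analysis, the unit balls are symmetric under sign changes, so their nonnegative parts belong to $\mathcal K_n$.

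- *Inner algorithm.* Start from any polytope $B\in\mathcal K_n$ with $B\subseteq K$. A step finds $z\in K$ maximizing $\gamma_B$ and replaces $B$ by the down-closed hull of $B\cup\{z\}$.
- *Outer algorithm.* Start from any polytope $B\in\mathcal K_n$ with $B\supseteq K$. A step finds $y\in B$ maximizing $\gamma_K$, takes a supporting pair $(z,u)$ with $z=y/\gamma_K(y)$, and adds the inequality $\langle u,\cdot\rangle\le1$ to $B$.
- *Weighted sum sandwich.* Start by maximizing each criterion, and form $B^{\rm in}$ and $B^{\rm out}$ as in Figure 1 from all pairs found so far. A step finds $y\in B^{\rm out}$ and a vector $d$ valid for $B^{\rm in}$ that maximize $\langle d,y\rangle$. It then solves the weighted sum with weights $d$.

A step of the first two algorithms may require many subproblems. A step of the third requires one.

**Theorem 3.7** Let $K\in\mathcal K_n$ and $\theta=\theta(n,k)<\pi/4$. After $k$ steps, the inner and the outer algorithm have error at most $\tan^2 2\theta$. After $2k$ steps, the weighted sum sandwich satisfies $B^{\rm out}\subseteq(\cos2\theta)^{-4}B^{\rm in}$.

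The proof follows the packing scheme of Kamenev (see Lotov *et al.*, 2004), with the angle of Lemma 3.2 in place of a Euclidean distance.

*Proof.* Among any $k+1$ vectors of $S$, two lie in the same cap of an optimal covering. Their scalar product is at least $\cos2\theta$. For each algorithm let $\tau_j$ be the maximum found in step $j$. This sequence is nonincreasing.

For the inner algorithm, (1) gives a vector $d^j$ that is valid for the current $B$ and satisfies $\langle d^j,z^j\rangle=\tau_j$. With $u^j=d^j/\tau_j$, the pair $(z^j,u^j)$ supports $K$, and $\langle u^j,z^i\rangle\le1/\tau_j$ for $i<j$. For the outer algorithm, $\tau_jz^j$ satisfies the earlier inequalities, so $\langle u^i,z^j\rangle\le1/\tau_j$ for $i<j$.

In both cases the vectors $v^j=\sqrt{u^j\circ z^j}\in S$ satisfy
$$\langle v^i,v^j\rangle^2\le\langle u^i,z^j\rangle\langle u^j,z^i\rangle\le1/\tau_{k+1}\qquad(i<j\le k+1).$$
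Hence the error $\tau_{k+1}-1$ after $k$ steps is at most $\tan^22\theta$.

For the sandwich, let $\tau=\tau_{2k+1}$. Let $h_j$ be the optimal value of the weighted sum in step $j$, so that $u^j=d^j/h_j$. Among the first $2k+1$ steps, either $k+1$ have $h_j\ge\sqrt\tau$ or $k+1$ have $h_j<\sqrt\tau$.

For two steps $i<j$ of the first kind, $\langle u^j,z^i\rangle\le1/h_j$. As above, $\langle v^i,v^j\rangle^2\le\tau^{-1/2}$.

For two steps $i<j$ of the second kind, $\langle d^i,y^j\rangle\le h_i$, because $y^j$ satisfies the inequality of step $i$. Also $\langle d^j,y^i\rangle\le\tau_i$, because $B^{\rm in}$ only grows. By Lemma 3.2, the unit vectors $\sqrt{d^i\circ y^i/\tau_i}$ and $\sqrt{d^j\circ y^j/\tau_j}$ have squared scalar product at most $h_i/\tau_j\le\tau^{-1/2}$.

In either case $\cos^22\theta\le\tau^{-1/2}$. By (1), $B^{\rm out}\subseteq\tau B^{\rm in}$ after $2k$ steps. $\square$

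With $\epsilon^*=\epsilon^*(n,k)$ we have $\tan^22\theta=4\epsilon^*/(1-\epsilon^*)^2$. This gives the factor $4+o(1)$ stated in the introduction.

## 4 The Optimal Error for Many Criteria

For a finite set $V\subset S$ with covering radius $\theta$, homogeneity gives
$$\tau(V):=\frac1{\cos^2\theta}=\sup\{|y|^2: y\geqq0,\ \langle v,y\rangle\le1\text{ for all }v\in V\}. \tag{3}$$
Let $\tau(n,k)$ be the minimum of $\tau(V)$ over sets of at most $k$ vectors. By Theorem 3.4, $\tau(n,k)=1+\epsilon^*(n,k)$.

**Theorem 4.1** Let $n\to\infty$ and $k=k(n)$.

(i) If $k\to\infty$ and $k/n\to0$, or if $k=n$, then
$$\epsilon^*(n,k)\sim\frac{n}{2\sqrt k}.$$

(ii) If $k=n^{q+o(1)}$, where $q>1$ is fixed and $2q$ is not an integer, then
$$\epsilon^*(n,k)\sim\frac12\sqrt{\frac n{\lfloor2q\rfloor-1}} .$$

(iii) If $\ln k/\ln n\to\infty$ and $(\ln k)/n\to0$, then
$$\epsilon^*(n,k)\sim\sqrt{\frac{n\,\ln(n/\ln k)}{8\ln k}} .$$

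For instance, $n^{1.49}$ subproblems are asymptotically no better than $n$, while $n^{1.51}$ are better by the factor $\sqrt2$. All three expressions tend to infinity, so it suffices to prove the theorem for $\tau(n,k)$.

### 4.1 Upper Bounds

Each of the following weight vectors combines a part spread over all criteria with a part concentrated on a subset of them. The grouping in (b) is the one familiar from Turán's problem.

**Lemma 4.2**

(a) With $g=\lceil n/k\rceil$, we have $\tau(n,k)\le\frac12(\sqrt{ng}+g)$.

(b) Let $1\le p\le g\le n$ be integers and $m=\lceil n/g\rceil$. If $k\ge m(3eg/p)^p$, then $\tau(n,k)\le\frac12\sqrt{n/p}+17m$.

*Proof.* Let $W\subset S$ be a finite set of vectors with at most $s$ nonzero coordinates each, and let
$$V=\{(a+b)/|a+b|:b\in W\}.$$
Then $|a+b|^2\le2+2\sqrt{s/n}$ for $b\in W$. For $y$ feasible in (3), put $\alpha=\|y\|_1/\sqrt n$ and $\beta=\max_{b\in W}\langle b,y\rangle$. We have $(\alpha+\beta)^2\le2+2\sqrt{s/n}$, and hence
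$$\alpha\beta\le\tfrac12\big(1+\sqrt{s/n}\big),\qquad\beta\le2. \tag{4}$$
The *flat vector* on a set of indices is the vector of $S$ that is constant on this set and zero elsewhere.

(a) Cover the indices by at most $k$ sets of size $g$, and let $W$ consist of their flat vectors. Then $y_i\le\beta\sqrt g$ for all $i$, so $|y|^2\le\alpha\beta\sqrt{ng}$. Now use (4) with $s=g$.

(b) Cover the indices by $m$ groups of size $g$. For each $p$-element subset $T$ of a group, choose a maximal set of vectors of $S$ that are supported in $T$, have mutual distances at least $1$, and include the flat vector on $T$. By comparison of volumes it has at most $3^p$ members. By maximality, every vector of $S$ supported in $T$ has scalar product at least $1/2$ with one of them.

Let $W$ be the union of these sets. Then $|W|\le m\binom gp3^p\le k$, and for each $T$,
$$\sum_{i\in T}y_i\le\beta\sqrt p,\qquad\sum_{i\in T}y_i^2\le4\beta^2\le16 .$$
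Apply this to the $p$ largest coordinates of each group. They contribute at most $16m$ to $|y|^2$, and every other coordinate is at most $\beta/\sqrt p$. Hence $|y|^2\le16m+\alpha\beta\sqrt{n/p}$. Now use (4) with $s=p$. $\square$

*Proof of the upper bounds in Theorem 4.1.* Part (i) follows from Lemma 4.2(a).

For (ii), let $p=\lfloor2q\rfloor-1$, so that $p+1<2q<p+2$. Take $g=\lceil\sqrt n\ln n\rceil$. Then $m=o(\sqrt n)$, and $m(3eg/p)^p=n^{(p+1)/2+o(1)}\le k$ for large $n$. Apply Lemma 4.2(b).

For (iii), put
$$L=\ln k,\qquad\lambda=\ln(n/L),\qquad p^*=2L/\lambda . \tag{5}$$
Then $\lambda\to\infty$, $p^*\to\infty$ and $n/p^*=\lambda e^\lambda/2$. Fix $\eta\in(0,1)$ and take $p=\lfloor(1-\eta)p^*\rfloor$ and $g=\lceil\lambda\sqrt{np}\,\rceil$. For large $n$ we have $p\le g\le n$, and
$$m=o(\sqrt{n/p}),\qquad\ln m=o(L),\qquad p\ln(3eg/p)=(1-\eta+o(1))L .$$
Lemma 4.2(b) gives $\tau(n,k)\le(\frac12+o(1))\sqrt{n/p}$. Now let $\eta\to0$. $\square$

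### 4.2 Lower Bounds

Given $V$, we construct a sparse random vector $y$ for (3). Hidden random sets are used in a similar way for set functions by Goemans *et al.* (2009). All error terms below are uniform in $V$.

**Lemma 4.3** Let $n\to\infty$.

(a) If $k\to\infty$ and $k\le n$, then $\tau(n,k)\ge(\frac12-o(1))\,n/\sqrt k$.

(b) If $p\ge1$ is a fixed integer and $k\le n^{(p+2)/2-\kappa}$ for a fixed $\kappa>0$, then $\tau(n,k)\ge(\frac12-o(1))\sqrt{n/p}$.

*Proof.* In case (a), fix $\eta\in(0,1)$ and put $p=1$ and $\mu=\eta\sqrt{k/n}$. In case (b), put $\mu=\sqrt p$. Let
$$R=\mu\sqrt n,\qquad\delta=(\ln R)^{-4}.$$
In both cases $R\to\infty$, and eventually $k\le R^{p+2-\kappa'}$ for a fixed $\kappa'>0$.

Let $|V|\le k$. Split each $v\in V$ as $v'+v''$, where $v'$ retains the coordinates larger than $\delta\mu$. Then
$$\|v'\|_1\le\frac1{\delta\mu},\qquad|v'|+|v''|\le\sqrt2 .$$
In case (a), let $m_i$ be the largest of $\mu$ and the numbers $v'_i/|v'|$ with $v\in V$, $v'\ne0$. Then $\sum_im_i^2\le(1+\eta^2)k$. In case (b), let $m_i=\mu$ for all $i$. In both cases $\mu\le m_i\le\sqrt n$ for large $n$, and
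$$\sum_{i\in T}v'_i/m_i\le|v'|\qquad\text{whenever }|T|\le p. \tag{6}$$

Independently for each $i$, let $y_i=1/m_i$ with probability $m_i/\sqrt n$, and $y_i=0$ otherwise. By Jensen's inequality,
$$M:=E|y|^2=\frac1{\sqrt n}\sum_i\frac1{m_i}\ \ge\ n\Big(\sum_im_i^2\Big)^{-1/2}.$$
Thus $M\ge n/\sqrt{(1+\eta^2)k}$ in case (a), and $M=\sqrt{n/p}$ in case (b). In both cases $M\mu^2\ge cR$ for a fixed $c>0$. The variance of $|y|^2$ is at most $M/\mu^2=o(M^2)$. Therefore $|y|^2=(1+o(1))M$ with probability tending to one.

Call an index $i$ *large for $v$* if $v_i>\delta m_i$. The indices that are not large contribute to $\langle v,y\rangle$ a sum of independent terms in $[0,\delta]$. Its mean is at most
$$\|v\|_1/\sqrt n\le\min\{1,\ |v''|+1/(\delta R)\},$$
so its variance is at most $\delta$. By Bernstein's inequality, it exceeds its mean by $1/\ln R$ with probability at most $\exp(-\frac13\ln^2R)=o(1/k)$. With probability tending to one, this contribution is therefore at most $|v''|+o(1)$ for all $v\in V$.

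Large indices lie in the support of $v'$. The expected number of them in the support of $y$ is at most $\|v'\|_1/(\delta\sqrt n)\le1/(\delta^2R)$. Count the pairs $(v,T)$ in which $T$ consists of $p+1$ indices that are large for $v$ and lie in the support of $y$. Their expected number is at most
$$k(\delta^2R)^{-(p+1)}=o(R).$$
By Markov's inequality their number is $o(R)$ with probability tending to one.

Fix an outcome with all three properties, and for each pair $(v,T)$ set one coordinate of $y$ in $T$ to zero. This lowers $|y|^2$ by $o(R/\mu^2)=o(M)$. Afterwards each $v$ has at most $p$ large indices in the support of $y$, and by (6) they contribute at most $|v'|$. Hence $\langle v,y\rangle\le\sqrt2+o(1)$ for all $v\in V$, and (3) gives $\tau(V)\ge(\frac12-o(1))M$. In case (a), finally let $\eta\to0$. $\square$

*Proof of the lower bounds in Theorem 4.1.* Parts (i) and (ii) follow from Lemma 4.3.

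For (iii) we use the inequality of Kearns and Saul (1998); see Berend and Kontorovich (2013) for a proof. It states that a Bernoulli variable $\xi$ with mean $\sigma\in(0,\frac12)$ satisfies
$$E\,e^{t(\xi-\sigma)}\le e^{t^2/(4\ell)}\quad\text{for all }t\in\mathbb R,\qquad\text{where }\ \ell=\frac{\ln((1-\sigma)/\sigma)}{1-2\sigma}.$$
For independent copies $y_1,\dots,y_n$ of $\xi$ and any $b\in\mathbb R^n$ and $p>0$, the Chernoff bound then gives
$$P\Big(\sum_ib_i(y_i-\sigma)>\sqrt p\,|b|\Big)\le e^{-p\ell}. \tag{7}$$

With the notation (5), fix $\eta>0$ and put $p=(1+\eta)p^*$ and $\sigma=\sqrt{p/n}$. Then $\sigma\to0$ and $\ell=(\frac12+o(1))\lambda$, so $ke^{-p\ell}\to0$.

Write each $v\in V$ as $\alpha a+b$ with $b\perp a$, so that $\alpha^2+|b|^2=1$ and $\sum_ib_i=0$. By (7) and Chebyshev's inequality, there is $y\in\{0,1\}^n$ with $N=(1+o(1))\sqrt{np}$ ones such that $\langle b,y\rangle\le\sqrt p\,|b|$ for all these $b$. Then
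$$\langle v,y\rangle\le\frac{\alpha N}{\sqrt n}+\sqrt p\,|b|\le\sqrt{N^2/n+p}=(1+o(1))\sqrt{2p}.$$
By (3), $\tau(V)\ge(1-o(1))N/(2p)=(\frac12-o(1))\sqrt{n/p}$. Now let $\eta\to0$. $\square$

### 4.3 Uniform Bounds and Weighted Sums

With logarithms to base 2, define
$$\Phi(n,k)=\begin{cases}n/\sqrt k,& 1\le k\le n,\\[3pt] \sqrt{\dfrac{n\log(2n/\log k)}{\log k}},& n<k\le2^n,\\[8pt] k^{-2/(n-1)},&k>2^n.\end{cases}$$

**Theorem 4.4** There are absolute constants $c,C>0$ such that
$$c\,\Phi(n,k)\le\epsilon^*(n,k)\le C\,\Phi(n,k)\qquad\text{for all }n\ge2,\ k\ge1 .$$

*Proof.* We first show that
$$\tfrac12k^{-1/(n-1)}\le\sin\theta(n,k)\le16\,k^{-1/(n-1)}. \tag{8}$$
A cap of radius $\theta\le\pi/2$ occupies at most the fraction $\frac12\sin^{n-1}\theta$ of the sphere. This follows by substituting $\sin t=\sin\theta\sin s$ in $\int_0^\theta\sin^{n-2}t\,dt$. Since $S$ occupies the fraction $2^{-n}$, the lower bound follows.

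For the upper bound let $\rho=16k^{-1/(n-1)}$. We may assume $\rho\le1$. Take a maximal subset of $S$ with mutual distances at least $\rho$. The open balls of radius $\rho/2$ around its points are disjoint and lie in the shell with radii $1\pm\rho/2$. The subset therefore has at most
$$2n(1+2/\rho)^{n-1}\le(16/\rho)^{n-1}=k$$
points. By maximality, the sine of its covering radius is at most $\rho$. This proves (8).

Next, for each fixed $c_0>0$, the quantity $\tau(n,k)$ is bounded on the range $k\ge e^{c_0n}$. For large $n$ this is Lemma 4.2(b) with $g=n$ and $p=\lceil c_1n\rceil$, where $c_1>0$ is small enough. For the remaining $n$ we use $\tau(n,k)\le n$, from Lemma 4.2(a).

This settles the range $k>2^n$. The lower bound comes from (8). The upper bound comes from (8) if $k\ge32^{n-1}$, and from boundedness otherwise.

Suppose that the theorem fails in the range $k\le2^n$. Then $\epsilon^*/\Phi$ tends to $0$ or $\infty$ along a sequence with $n\to\infty$. On a subsequence, one of the following cases holds, and each gives a contradiction.

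- $k$ is bounded. For any $V$, some index has $\max_{v\in V}v_i^2\le k/n$. Hence $n/k\le\tau(n,k)\le n$.
- $k\to\infty$ and $k\le n$. Use Lemmas 4.2(a) and 4.3(a).
- $n<k\le n^q$ for a fixed $q$. By Lemmas 4.2(a) and 4.3(b), $\epsilon^*$ has order $\sqrt n$, and so does $\Phi$.
- The assumptions of Theorem 4.1(iii) hold. Use that theorem.
- $k\ge e^{c_0n}$ for a fixed $c_0>0$. Then $\Phi$ has order one, $\epsilon^*$ is bounded, and $\epsilon^*\ge1/64$ by (8). $\square$

If $k\ge64^{n-1}$, then (8) gives $\theta(n,k)<\pi/4$ and $\sin2\theta(n,k)\le32k^{-1/(n-1)}\le\frac12$. Theorem 3.7 therefore yields the conjectured rate in a uniform form.

**Corollary 4.5** For every $K\in\mathcal K_n$, every initial polytope as in Section 3.3 and every $k\ge64^{n-1}$, the inner and the outer algorithm have error at most $1400\,k^{-2/(n-1)}$ after $k$ steps.

Product subproblems can be avoided at the cost of an absolute factor in the error.

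**Corollary 4.6** There is an absolute constant $C$ such that, for all $n\ge2$ and $k\ge n^3$, a method that solves at most $k$ weighted sums has error at most $C\,\epsilon^*(n,k)$ for every $K\in\mathcal K_n$.

*Proof.* If $k\ge3\cdot64^{n-1}$, run the weighted sum sandwich for $2k'$ steps, where $k'=\lfloor(k-n)/2\rfloor\ge k/3$. Theorem 3.7 and (8) give the claim.

Otherwise $\Phi(n,k)$ is bounded below by an absolute constant. The $n$ individual maxima give the factor $n$, so we may assume that $n$ is large. Let $k_0=\lceil\sqrt k\rceil$, and let $V$ attain $\tau(n,k_0)$. By Theorem 4.4, $\tau(n,k_0)=O(\Phi(n,k))$.

For $v\in V$, put $\tilde v=(a+v)/|a+v|$ and $w=\tilde v\circ\tilde v$. Then $\tilde v\geqq v/2$ and $w_i\ge1/(4n)$. We solve (2) for $\tilde v$ approximately by Frank–Wolfe steps. Start from the average $z$ of the individual maximizers, whose objective value is within $\ln n$ of the optimum.

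Solve the weighted sum with weights $d_i=w_i/z_i$. Let $y$ be its solution and $G$ its value. If $G>2$, replace $z$ by $(1-t)z+ty$ with $t=1/(16nG)$. The ratios $r_i=y_i/z_i$ satisfy $\sum_iw_ir_i=G$ and $r_i\le4nG$, so $\sum_iw_i(r_i-1)^2\le4nG^2$. Since $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$, the objective increases by at least
$$t(G-1)-4nG^2t^2\ge\frac1{64n}.$$

After at most $64n\ln n+1$ weighted sums we therefore have $G\le2$. Then $u=d/2$ is valid for $K$, and $\sqrt{u\circ z}\geqq v/\sqrt8$. With these pairs, the proof of Theorem 3.3 gives the factor $8\tau(n,k_0)$. The total number of weighted sums is at most $n+k_0(64n\ln n+1)$, which is at most $k$ for large $n$. $\square$

## 5 Conclusions

For convex maximization programs with a given reference point, worst-case optimal approximation in the gauge sense is equivalent to covering the nonnegative part of a sphere. A covering can be computed once and then used for every problem with the same number of criteria. The resulting method needs neither a normalization of the criteria nor a convex hull computation, and its error bound is known before any subproblem is solved.

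These are worst-case statements, and on easy problems the self-driven algorithms may stop much earlier. Randomized methods have not been considered. For a compact nonconvex set $Z\subseteq\mathbb R^n_\geqq$ on which no criterion vanishes identically, Corollary 4.6 applies to the convex hull of $Z$, but the approximation of unsupported points is not covered. It would be interesting to know whether the ball is also extremal for simultaneous inner and outer approximation among all symmetric convex bodies.
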